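# The Perchet–Vigeral minmax theorem from supporting hyperplanes alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Perchet and Vigeral showed that a real-valued concave-convex game on convex sets has a value if the maximizer's set is bounded and finite dimensional, and some strategy in its relative interior guarantees a finite payoff. We give a short proof whose only tool is the supporting hyperplane theorem in finite dimension. It uses no earlier minmax theorem, no approximation by compact sets and no continuity property of the payoff.

## Introduction

The minmax theorem of Perchet and Vigeral [6] assumes neither compactness nor semicontinuity. Their proof, the only one we know in the literature, recovers both by exhausting the interior of one strategy set with compact sets. It applies Fan's theorem [4] on each of them and controls the error through the uniform convergence of radial functions.

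This note argues directly. We add a linear term to the payoff and read nearly optimal strategies off a subgradient of the resulting upper value. Such perturbations are standard in conjugate duality (see Rockafellar [7, 8] and Bertsekas [1, 2]), where they give minmax theorems under closedness assumptions; see also Ghitri and Hantoute [5] for a compact, upper semicontinuous setting. The normalization below and the idea of retreating toward the origin come from [6]. Our contribution is to apply this retreat to a single point, the subgradient, so that the one-line inequality (2) takes the place of semicontinuity.

**Theorem 1** (Perchet–Vigeral [6]). *Let $f$ be a real function on a product $X\times Y$ of nonempty convex sets, concave in $x$ and convex in $y$. Suppose that*

- *$X$ has finite dimension,*
- *$X$ is bounded,*
- *$\inf_{y\in Y} f(x_0,y)>-\infty$ for some point $x_0$ of the relative interior of $X$.*

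*Then*
$$\sup_{x\in X}\inf_{y\in Y} f(x,y)=\inf_{y\in Y}\sup_{x\in X} f(x,y).$$

**Remark 2.** *The supporting hyperplane theorem is used in its two textbook forms, for sets [2, Proposition 1.5.1] and for functions [8, Theorem 23.4]. Let $C\subset\mathbb R^n$ be nonempty and convex, and let $z\in\mathbb R^n$.*

**(S)** *If $z\notin\operatorname{int}C$, there is $p\neq0$ such that $\langle p,x\rangle\le\langle p,z\rangle$ for all $x\in C$.*

**(F)** *If $z\in\operatorname{int}C$ and $g:C\to\mathbb R$ is concave, there is $p$ such that $z$ maximizes $g+\langle p,\cdot\rangle$ over $C$.*

*The second form is the first applied to the hypograph of $g$ at $(z,g(z))$. The hyperplane cannot be vertical, because $z$ is interior to $C$.*

*Proof of Theorem 1.* Move $x_0$ to the origin, identify the span of $X$ with $\mathbb R^n$, and add a constant to $f$, so that $0\in\operatorname{int}X$ and $f(0,\cdot)\ge0$. For $p\in\mathbb R^n$, set
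$$V(p)=\inf_{y\in Y}\,\sup_{x\in X}\,\big[f(x,y)+\langle p,x\rangle\big].$$
Taking $x=0$ shows that $V\ge0$. Also $V<+\infty$, since $X$ is bounded and each $f(\cdot,y)$ lies below an affine function, by (F) at $0$. Finally $V$ is convex, since the supremum is jointly convex in $(p,y)$ and minimizing over $y\in Y$ preserves convexity. Applying (F) to $-V$ at $0$ therefore gives $x^*\in\mathbb R^n$ such that
$$V(p)\ge V(0)+\langle p,x^*\rangle\qquad\text{for all }p\in\mathbb R^n. \tag{1}$$

Fix $t\in(0,1)$ and let $z=tx^*$. We claim that $z\in\operatorname{int}X$. If not, (S) gives $p\ne0$ with $\langle p,\cdot\rangle\le\langle p,z\rangle$ on $X$, and $\langle p,z\rangle>0$ because $0\in\operatorname{int}X$. Then $V(p)\le V(0)+\langle p,z\rangle<V(0)+\langle p,x^*\rangle$, contradicting (1).

Now let $y\in Y$. By (F), there is $p$ such that $z$ maximizes $f(\cdot,y)+\langle p,\cdot\rangle$ over $X$. Using in turn the definition of $V$, its nonnegativity and (1), we get
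$$f(z,y)+\langle p,z\rangle\ \ge\ V(p)\ \ge\ tV(p)\ \ge\ tV(0)+\langle p,z\rangle. \tag{2}$$
Thus $f(z,y)\ge tV(0)$ for every $y\in Y$. Letting $t\to1$ gives
$$\sup_{x\in X}\inf_{y\in Y}f(x,y)\ \ge\ V(0)=\inf_{y\in Y}\sup_{x\in X}f(x,y),$$
and the opposite inequality holds for any function. □

Examples in [6] show that none of the three hypotheses can simply be deleted. Each has its own role in the proof.

- Finite dimension provides (S) and (F).
- Boundedness of $X$ serves only to show that $V<+\infty$.
- The third hypothesis gives $V\ge0$ with the origin interior to $X$. Hence scaling $x^*$ by $t$ brings it inside $X$ and costs at most $(1-t)V(0)$.

**Remark 3.** *The proof also locates nearly optimal strategies, all on one segment. In the normalized game, $tx^*$ guarantees $t$ times the value for every $t\in(0,1)$, although $x^*$ itself need not belong to $X$.*

**Remark 4.** *The radial estimates of [6] could also be avoided by applying Fan's theorem on $t\bar X$ and using $f(tx,y)\ge tf(x,y)$ in the normalized game. That shortcut is still a reduction to another minmax theorem, and it also needs the inclusion $t\bar X\subset\operatorname{int}X$ and the continuity of concave functions on open sets. The proof above needs only Remark 2. In particular, taking $X$ and $Y$ to be simplices and $f$ bilinear, it proves von Neumann's theorem [9] along the way. For a different elementary argument, covering continuous payoffs on compact finite-dimensional sets, see Calder [3].*

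## References

[1] D. P. Bertsekas (2008, revised 2009), *Min Common/Max Crossing Duality: A Geometric View of Conjugacy in Convex Optimization.* Report LIDS-P-2796, MIT.

[2] D. P. Bertsekas (2009), *Convex Optimization Theory.* Athena Scientific, Belmont.

[3] J. Calder (2025), An elementary proof of a minimax theorem. arXiv:2511.19416.

[4] K. Fan (1953), Minimax theorems. *Proc. Nat. Acad. Sci. USA* **39**, 42–47.

[5] M. I. A. Ghitri and A. Hantoute (2023), A non-convex relaxed version of minimax theorems. arXiv:2308.09111.

[6] V. Perchet and G. Vigeral (2015), A minmax theorem for concave-convex mappings with no regularity assumptions. *J. Convex Anal.* **22**, 537–540. Comparisons above refer to the version of January 10, 2014, hal-00927071.

[7] R. T. Rockafellar (1964), Minimax theorems and conjugate saddle-functions. *Math. Scand.* **14**, 151–173.

[8] R. T. Rockafellar (1970), *Convex Analysis.* Princeton University Press, Princeton.

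[9] J. von Neumann (1928), Zur Theorie der Gesellschaftsspiele. *Math. Ann.* **100**, 295–320.
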